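# Near-Optimal Question Selection for Entity Resolution with Arbitrary Machine Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract—** In crowdsourced entity resolution, a machine assigns match probabilities to pairs of records, and error-prone humans are then asked about selected pairs. We compare question selection with the best adaptive strategy for the given evidence. For entities of bounded size, we give a deterministic polynomial-time algorithm, PRICE, that comes within a constant factor of this optimum, apart from a polylogarithmic number of questions per duplicate record. The evidence may have any structure, and the guarantee covers both exact recovery and the number of wrong pairs. It holds even though finding the Maximum Likelihood clustering is NP-hard once entities can have three records. The proof shows that, after few questions, a simple relaxation of the posterior becomes accurate enough to bound the cost of every strategy from below.

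## I. INTRODUCTION

Entity resolution (ER) partitions a set of records according to the real-world objects they describe. A machine can score every pair of records cheaply, but its scores leave many pairs in doubt. Humans can be asked about these pairs, but each answer costs money and may be wrong.

Verroios and Garcia-Molina [1] put machine and human answers into one Bayesian model. They define the best *next* question through the Maximum Likelihood (ML) clustering. Since this clustering is NP-hard to find, they give conditions under which a useful question can be recognized without it. Their analysis concerns one question at a time and does not bound the total cost.

In this paper, we study the total cost. The ideal approach would plan over all future questions and answers, using the exact posterior over clusterings. We ask whether an efficient algorithm can compete with this planner on *every* body of evidence.

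The main difference from earlier work is the benchmark. Existing bounds assume identically distributed machine scores, or concern the limit of vanishing error on a fixed dataset, or lose a factor that can be linear in the number of records. Our factor is independent of the number of records, the evidence and the desired accuracy.

We do assume that an entity has at most $s$ records, for a constant $s$. This holds, for instance, when $s$ duplicate-free sources are integrated. The case of two sources is classical record linkage.

Our contributions are the following:

- We formulate question selection as a comparison with the best adaptive strategy, in Section II-C.
- We bound the progress of every strategy using scores that are easy to compute, in Section III.
- We give an algorithm that matches this bound up to a constant factor and an additive term, in Theorem 1 and Section IV.
- For two sources, we reduce the additive term to a logarithmic number of questions per match, in Corollary 2.

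### A. Running Example

Consider records $a_i,a_i',b_i,b_i'$ for $1\le i\le k$, and two more records $c,c'$. Entities have at most two records. The machine gives odds $k^4$ to each pair $(a_i,a_i')$ and $(b_i,b_i')$, odds $k^5$ to each pair $(a_i,b_j)$, and odds $1$ to $(c,c')$. It rules out all other pairs.

The pairs $(a_i,b_j)$ look the most promising, but they are decoys. Replacing one of them by $(a_i,a_i')$ and $(b_j,b_j')$ makes a clustering $k^3$ times more likely. With probability $1-O(1/k)$, no decoy is a match and all pairs of odds $k^4$ are matches. Only $(c,c')$ is really in doubt.

Asking in decreasing order of machine probability [2] typically spends $k^2$ questions before reaching $(c,c')$. Our algorithm reaches error probability $O(1/k)$ with $O(k\log k)$ questions.

## II. PRELIMINARIES

### A. Model

There are $n\ge2$ records. A *clustering* partitions them into entities of at most $s$ records, where $s\ge 2$. A pair inside an entity is a *match*.

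As in [1], all clusterings are equally likely a priori, and the evidence consists of YES/NO answers, each with a probability $c$ of being correct. The *odds* $w_e$ of a pair $e$ are the product of $c/(1-c)$ over its YES answers and $(1-c)/c$ over its NO answers. Given the evidence, the true clustering has distribution

$$\Pr(\mathcal C)\ \propto \prod_{e\text{ a match in }\mathcal C} w_e. \tag{1}$$

We assume only that $0\le w_e\le W$ for some $W\ge1$. In particular, a NO answer may be certain.

A human answers a question about $e$ correctly with a known probability $p_e\ge p$, where $p>1/2$ is a constant. Answers are independent given the true clustering, and questions may be repeated. We write

$$r_e=\frac{1-p_e}{p_e},\qquad r=\frac{1-p}{p}.$$

The number of *duplicates* is $n$ minus the number of entities. Its expectation under (1) is denoted by $D$.

### B. Maximum Likelihood Clustering

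The ML clustering maximizes (1). Finding it is NP-hard already for $s=3$. To see this, give odds $2$ to the edges of a graph and odds $0$ to all other pairs. The product in (1) reaches $2^n$ exactly when the graph can be partitioned into triangles, which is NP-complete to decide [20].

### C. Best Strategy

A *strategy* asks questions adaptively, decides when to stop, and outputs a partition. It may be randomized and may use unlimited computation.

Fix an integer $K\ge1$. The *loss* of the output is the number of pairs on which it disagrees with the true clustering, capped at $K$. For $K=1$, the expected loss is the probability of a wrong clustering, the criterion behind [1]. For $K=\binom n2$, it counts the false and missed matches on which precision and recall are based.

Let $\Lambda\ge1$ be the number of questions we would pay to avoid one unit of loss. Our benchmark is

$$\mathrm{OPT}=\inf_{\text{strategies}}\big(\mathbb E[\text{questions}]+\Lambda\,\mathbb E[\text{loss}]\big). \tag{2}$$

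Throughout, $O(\cdot)$ hides constants that depend only on $s$ and $p$.

## III. THEORETICAL RESULTS

This section presents Theorem 1 and two corollaries. We begin with an overview.

We give each possible entity a score, by discounting its odds with prices that reflect competition for its records. These scores can be far from the posterior probabilities. Lemma 2 shows that they do control the posterior when no pair has a large score, and we will see that pairs with large scores can be removed with few questions. Lemma 3 then shows that no strategy can discover the remaining entities without asking about a constant fraction of the total score. Hence asking in proportion to score is competitive. All proofs are in the Appendix.

We use the parameters

$$L=\lceil s\ln n+s^2\ln W\rceil,\qquad \varepsilon=\frac1{8L},\qquad \theta=\frac{\varepsilon^{2s+1}}{2s^3}.$$

A *state* consists of odds in $[0,W]$ and a partition of the records into *groups*, which represent the matches found so far.

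A *candidate* $T$ is a set of at least two groups with at most $s$ records in total. It *spans* a pair if the two records lie in different groups of $T$. Its weight $w_T$ is the product of the odds of the pairs it spans. Note that $\sum_Tw_T\le e^L$.

A *packing* $M$ is a set of disjoint candidates. Packings correspond to the clusterings that keep every group together. Each state defines the distribution

$$\mu(M)=\frac1Z\prod_{T\in M}w_T ,$$

where $Z$ is the normalizing constant.

**DEFINITION 1. Scores:** Give each group $U$ a *price* $\pi_U\in[0,L]$. The scores of a candidate and of a pair are

$$x_T=w_T\exp\Big(-\sum_{U\in T}\pi_U\Big),\qquad x_e=\sum_{T\text{ spans }e}x_T .$$

The *load* of a group is $d_U=\sum_{T\ni U}x_T$. The *total score* is $m=\sum_Tx_T$.

**DEFINITION 2. Balanced prices:** Prices are balanced if every load is at most $1$, and every group with a positive price has load at least $1-4\varepsilon$.

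In the running example, prices of about $4\ln k$ on the $a_i$ and $b_j$, and $0$ elsewhere, are balanced for large $k$. Each decoy then has score about $k^{-3}$. Every other possible match has score about $1$.

**LEMMA 1.** *If prices are balanced, then $\mathbb E_\mu|M|\ge m/(s+1)$.*

**DEFINITION 3. Heavy pair:** A pair $e$ is heavy if $x_e>\theta$.

**LEMMA 2.** *If prices are balanced and no pair is heavy, then every packing satisfies*

$$\mu(M)\le e^{4sm}\prod_{T\in M}x_T. \tag{3}$$

*Moreover, with $b=4s+3$, inequality (3) implies $\mathbb E_\mu|M|\le bm$ and $\mathbb E_\mu|M|^2\le b^2m(m+1)$.*

The exponent in (3) is proportional to $m$ and not to $n$. This matters because the last few matches may account for most of the cost.

**DEFINITION 4. Explorer:** An explorer adaptively picks distinct pairs, possibly at random, while $M\sim\mu$ is hidden. After each pick, it is shown the member of $M$ that spans the pair, if there is one. We denote by $X$ the sum of the scores of the picked pairs, and by $F$ the number of distinct members shown.

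**LEMMA 3.** *Let $\beta=e^{2(s+1)(4s+1)}$. If (3) holds, then every explorer satisfies*

$$\mathbb EF\le\beta\,\mathbb EX+\frac m{2(s+1)}.$$

By Lemmas 1 and 3, an explorer that finds all of $M$ has $\mathbb EX=\Omega(m)$. Applying this reasoning in each state in which our algorithm asks in proportion to score gives the main result.

**THEOREM 1.** *For all evidence, all $K$ and all $\Lambda$, the deterministic algorithm PRICE satisfies*

$$\mathbb E[\text{questions}]=O\big(\mathrm{OPT}+(D+1)(L^{2s+2}+\ln\Lambda)\big),$$

$$\Lambda\,\mathbb E[\text{loss}]=O(\mathrm{OPT}+D+1).$$

*Apart from reading answers, it performs a number of arithmetic operations polynomial in $n^s$, $\ln W$ and $\ln\Lambda$.*

When $W$ and $\Lambda$ are polynomial in $n$, the additive term is at most $n\log^{O(1)}n$. In comparison, OPT can be as large as $\Omega(n^2)$.

**COROLLARY 1.** *Suppose that some strategy asks $Q$ questions on average and returns a wrong clustering with probability at most $\delta\in(0,1]$. Run PRICE with $K=1$ and $\Lambda=(Q+D+1)/\delta$. Then it returns a wrong clustering with probability $O(\delta)$, and asks*

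$$O\big(Q+(D+1)(L^{2s+2}+\ln\Lambda)\big)$$

*questions on average.*

For record linkage, heavy pairs need no special treatment.

**COROLLARY 2.** *Suppose that $s=2$ and the records come from two sources, with odds $0$ inside each source. Then PRICE without line 4 has the loss and time bounds of Theorem 1, and*

$$\mathbb E[\text{questions}]=O\big(\mathrm{OPT}+(D+1)\ln(nL\Lambda)\big).$$

## IV. QUESTION SELECTION ALGORITHM

The algorithm consults humans through *probes*. A probe of $e$ repeats the question about $e$, counting only the answers received during this probe. It *fails* as soon as NO leads by one, and it *fires* as soon as YES leads by $R$.

To define $R$, let $J$ be the least positive integer with $e^Lr^J\le\min\{\theta,1/\Lambda\}$, and let $P=n^2(J+2)$. Then $R$ is the least positive integer with $r^R\le1/(P^2\Lambda)$. Thus $R=O(\ln(nL\Lambda))$.

**Algorithm 1** PRICE

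**Input:** the odds, the human accuracies, $s$, $K$, $\Lambda$
**Output:** a clustering

1. Make each record a group of price $L$.
2. Set a *credit* $c_e:=0$ for each pair, and a *meter* $h:=0$.
3. While prices are not balanced, either raise by $\varepsilon$ the price of a group with $d_U>1$, or lower by $\varepsilon$ the positive price of a group with $d_U<1-4\varepsilon$.
4. If some pair is heavy, call it $e$ and go to line 8.
5. Let time run, with each $c_e$ growing at rate $x_e$ and $h$ growing at rate $1+m/K$. Pause when $h=\Lambda$, or when some pair with $x_e>0$ has $c_e=1$.
6. If $h=\Lambda$, return the groups.
7. Let $e$ be a pair with $x_e>0$ and $c_e=1$. Set $c_e:=0$.
8. Probe $e$.
9. If the probe fires, merge the two groups of $e$ and give the new group price $L$. Otherwise, set $w_e:=r_ew_e$.
10. Go to line 3.

Scores always refer to the current groups, odds and prices. Time is an accounting device: it passes only in line 5, where the next pause is computed directly.

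Line 4 removes the obstacle to Lemma 2. Lines 5–7 distribute probes in proportion to score. A failed probe of a noisy pair only lowers its odds, so the pair is asked again if its score warrants it. No separate clustering algorithm is needed at the end.

## V. RELATED WORK

The closest work is [1], from which we take the Bayesian model and the aim of selecting questions without computing the ML clustering. References [2], [3], [4] select questions for an error-free crowd. In particular, [4] compares strategies with the optimal expected cost, with approximation factors that grow with the number of entities. In our setting there are at least $n/s$ entities. References [5] and [6] give selection rules that tolerate errors.

Mazumdar and Saha [7] obtain nearly tight bounds when machine scores are drawn independently from one distribution for matches and another for non-matches. Teo et al. [8] study noisy pair questions as the error probability tends to zero. Greedy Bayesian active learning [9], [10] applies to any prior. However, it needs posterior computations, and its factor is logarithmic in the inverse of the smallest prior probability, which here can be $n\log n$ or more. To our knowledge, a guarantee like Theorem 1 was not known even for two sources and an error-free crowd.

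Our proofs adapt several known ideas:

- The credits follow the primal-dual method for covering [11] and its adaptive version [12].
- Balancing prices is a form of matrix scaling, which approximates the permanent within a simply exponential factor [13].
- The process in Lemma 2 is a continuous version of the Rödl nibble [14]. Kahn [15] treats fractional matchings with small codegrees, and Keevash [16] uses such processes for counting.
- Lemma 3 resembles counting arguments for spread measures [17].
- Probes are standard sequential tests.
- Corollary 2 uses the capacity method of Gurvits [18].

The connection that we add is that the codegrees which obstruct the nibble are scores of pairs, and pairs are exactly what humans can be asked about.

## VI. CONCLUSION

For entities of bounded size, we showed that efficient question selection comes within a constant factor of the best adaptive strategy, up to a polylogarithmic cost per duplicate. The NP-hardness of ML clustering therefore does not prevent near-optimal use of the crowd.

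The result has limits. Our constant grows as $e^{O(s^2)}$, and the additive term of Theorem 1 is large at practical sizes. We also rely on calibrated evidence and independent human errors, so pairs that consistently mislead humans are not covered. We leave open the best dependence on $s$.

## APPENDIX: PROOFS

### A. Proof of Lemma 1

Call $T$ *free* if it is disjoint from every member of $M$. Adding $T$ is a bijection from the packings in which it is free to those that contain it. Hence

$$\Pr(T\in M)=w_T\Pr(T\text{ free})\ge x_T\Pr(T\text{ free}).$$

A packing covers at most $s|M|$ groups, each of load at most $1$. So the free candidates have total score at least $m-s|M|$. Summing over $T$ gives $\mathbb E|M|\ge m-s\,\mathbb E|M|$. ∎

### B. Proof of Lemma 2

Write $\pi(T)$ and $\pi(M)$ for the total price of the groups covered, and $\pi_{\rm all}$ for the sum of all prices. Since

$$\mu(M)=\frac{e^{\pi(M)}}{Z}\prod_{T\in M}x_T,$$

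inequality (3) follows once we show that $\ln Z\ge\pi_{\rm all}-4sm$.

If $\pi_U>0$, then $\pi_U(1-d_U)\le4\varepsilon L=1/2\le d_U$. Also $\sum_Ud_U\le sm$. Therefore

$$\sum_Tx_T\pi(T)=\sum_U\pi_Ud_U\ge\pi_{\rm all}-sm. \tag{4}$$

*A random packing.* We build a packing $S$ during the time interval $[0,\ln(1/\varepsilon)]$. Initially all groups are *alive*. A candidate is alive while all its groups are. Each candidate has an independent Poisson clock of rate

$$y_T(t)=(1-\varepsilon)x_Te^{(|T|-1)t}.$$

Let $Y_U(t)$ be the sum of $y_T(t)$ over the alive candidates containing $U$. Groups die in three ways:

- When the clock of an alive candidate $T$ rings, $T$ joins $S$ and its groups die. We call this time $t_T$.
- An alive group $U$ dies on its own at rate $1-Y_U(t)$.
- If $Y_U(t)$ reaches $1$, then $U$ dies immediately. We call this an *overflow*, and process simultaneous overflows one at a time.

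The process is well defined, because $Y_U(0)\le1-\varepsilon$ and $Y_U$ has no upward jumps. Call events of the first two kinds *ordinary*.

Ordinary events kill each alive group at rate exactly $1$. Since no pair is heavy, the rates of the candidates containing two given groups sum to at most $\theta'=\theta\varepsilon^{-(s-1)}$. By Bonferroni's inequality, ordinary events kill an alive candidate $T$ at a rate in

$$\big[\,|T|-s^2\theta',\ |T|\,\big]. \tag{5}$$

Note that $s^2\theta'\le\varepsilon$.

*No candidate is selected too often.* By (5), $T$ is alive at time $t$ with probability at most $e^{-(|T|-\varepsilon)t}$. So it is selected at time $t$ with density at most $(1-\varepsilon)x_Te^{-(1-\varepsilon)t}$. Hence

$$\Pr(T\in S)\le x_T,\qquad \mathbb E\sum_{T\in S}t_T\le2m. \tag{6}$$

*Overflows are rare.* Fix $U$, and let $\psi(y)=\max\{0,y-1+\varepsilon\}^2$. On $[0,1]$ we have $0\le\psi'\le1$ and $\psi(y-j)\le\psi(y)-j\psi'(y)+j^2$. Track $\psi(Y_U)$, freezing it at its value just before $U$ dies. It starts at $0$, and it ends at $\varepsilon^2$ if $U$ overflows.

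While $U$ is alive, the term $y_T$ of $Y_U$ grows at relative rate $|T|-1$. By (5), ordinary events that spare $U$ remove this term at a rate between $|T|-1-s^2\theta'$ and $|T|-1$. The resulting drift of $Y_U$ is at most $s^2\theta'Y_U$.

Each such event lowers $Y_U$ by at most $s\theta'$. So squared jumps accumulate at expected rate at most $s\theta'\cdot(s-1)Y_U$. Overflows of other groups only lower $Y_U$. Thus the drift of $\psi(Y_U)$ is at most $2s^2\theta'Y_U$.

Using $Y_U(t)\le d_Ue^{(s-1)t}$ and integrating,

$$\varepsilon^2\Pr(U\text{ overflows})\le2s^2\theta'\varepsilon^{-(s-1)}d_U=\frac{\varepsilon^3d_U}{s}.$$

The expected number of overflows is therefore at most $\varepsilon m$.

*The packing is large.* Let $A(t)=\sum_{T\text{ alive}}x_Te^{|T|t}$, so that $A(0)=m$. By (5), its drift is nonnegative apart from overflows. An overflow at time $u$ lowers it by $e^u/(1-\varepsilon)$.

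Candidates are selected at total rate $(1-\varepsilon)e^{-t}A(t)$. Integrating, and using $\int_u^\infty e^{u-t}dt=1$ for each overflow, we get

$$\mathbb E|S|\ge(1-\varepsilon)^2m-\varepsilon m\ge(1-3\varepsilon)m.$$

By (6), the differences $x_T-\Pr(T\in S)$ are nonnegative, and we have just shown that they sum to at most $3\varepsilon m$. Since $\pi(T)\le sL$, inequality (4) gives

$$\mathbb E\,\pi(S)\ge\sum_Tx_T\pi(T)-3\varepsilon sLm\ge\pi_{\rm all}-2sm. \tag{7}$$

*Counting.* A candidate can be selected only when its own clock rings, and the clocks are independent. So every fixed packing $M$ satisfies

$$\mathbb E\Big[\mathbf 1\{S=M\}\prod_{T\in S}e^{-|T|t_T}\Big]\le\prod_{T\in M}\int_0^\infty y_T(t)e^{-|T|t}dt\le\prod_{T\in M}x_T.$$

Multiply by $e^{\pi(M)}$ and sum over $M$. Jensen's inequality, (6) and (7) then give

$$Z\ge\mathbb E\exp\Big(\pi(S)-s\sum_{T\in S}t_T\Big)\ge e^{\pi_{\rm all}-4sm}.$$

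This proves (3).

*Moments.* By (3),

$$\mathbb Ee^{|M|}\le e^{4sm}\prod_T(1+ex_T)\le e^{bm}.$$

Jensen's inequality gives $\mathbb E|M|\le bm$. If $bm\le1$, then $\mathbb E|M|^2\le\mathbb Ee^{|M|}-1\le2bm$. If $bm>1$, the tail bound $\Pr(|M|>bm+u)\le e^{-u}$ gives $\mathbb E|M|^2\le(bm)^2+2bm+2$. In both cases, $\mathbb E|M|^2\le b^2m(m+1)$. ∎

### C. Proof of Lemma 3

Fix the explorer's random choices, so that it is a decision tree. At a node that picks $e$, one branch reveals no new member. Every other branch reveals a new candidate $T$ that spans $e$. Give the first branch weight $e^{-\beta x_e}$, and give the branch of $T$ weight $\beta x_Te^{-\beta x_e}$.

The weights at a node sum to at most $(1+\beta x_e)e^{-\beta x_e}\le1$. Hence the products of weights along root-to-leaf paths also sum to at most $1$. A packing is determined by its leaf and its unrevealed members, so

$$\sum_M\beta^{F}e^{-\beta X}\prod_{T\in M}x_T\le\prod_T(1+x_T)\le e^m.$$

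By (3), $\mathbb E[\beta^Fe^{-\beta X}]\le e^{(4s+1)m}$. Jensen's inequality gives

$$(\ln\beta)\,\mathbb EF\le\beta\,\mathbb EX+(4s+1)m.$$

Divide by $\ln\beta=2(s+1)(4s+1)$, and average over the random choices. ∎

### D. Proof of Theorem 1

**Step 1: Bounds that hold in every run.** Prices are multiples of $\varepsilon$. A group of price $L$ has load at most $1$, so prices stay in $[0,L]$. Only pairs of positive score are probed, so groups have at most $s$ records. Consider the potential

$$\Phi=(1-2\varepsilon)\sum_U\pi_U+m\ \ge0.$$

It changes as follows:

- Raising a price changes it by at most $(1-2\varepsilon)\varepsilon-(1-e^{-\varepsilon})\le-\varepsilon^2$.
- Lowering a price changes it by at most $-(1-2\varepsilon)\varepsilon+(1-4\varepsilon)(e^\varepsilon-1)\le-\varepsilon^2$.
- A failed probe of $e$ lowers it by $(1-r_e)x_e\ge(1-r)x_e$.
- A merge raises it by at most $L+1$, since the candidates containing the new group have total score at most $1$.

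Initially $\Phi\le nL+1$, so there are $O(nL^3)$ price changes in total.

After $J$ failed probes, a pair has score at most $\min\{\theta,1/\Lambda\}$. It is never heavy again. The total time is at most $\Lambda$, so it gains at most one more unit of credit and is probed at most twice more. Thus there are at most $P$ probes. The time bound follows.

**Step 2: Ideal probes.** Give each probe its own infinite sequence of human answers. An *ideal* probe fails if NO ever leads in this sequence, and fires otherwise. By the gambler's ruin formula, an ideal probe always fails on a non-match, and it fails with probability $r_e$ on a match.

A real probe and its ideal version differ only if YES leads by $R$ and NO leads afterwards. This has probability at most $r^R$, whether or not the pair is a match. So the real and ideal runs differ with probability at most $Pr^R\le1/(P\Lambda)$. This changes the expected number of probes, and also $\Lambda\,\mathbb E[\text{loss}]$, by at most $1$.

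In Steps 3–5 we analyze the ideal run. There, a firing probe proves a match, and a failed probe has likelihood ratio exactly $r_e$. Hence the posterior is always the distribution $\mu$ of the current state.

**Step 3: Comparison with a rival.** Fix any strategy with finite expected cost, and call it the *rival*. Let $N_e$ be the number of questions it asks about $e$, and let $\ell^*$ be its loss.

We run the rival and PRICE on one probability space. Given the true clustering, draw a table of independent ideal probe outcomes $\xi_{e,i}$, for $i\ge1$. PRICE reads $\xi_{e,i}$ in its $i$-th probe of $e$.

The rival's $i$-th question about $e$ is answered YES if $\xi_{e,i}$ fires. Otherwise, it is answered YES with probability $1-p_e$, using a fresh coin. A non-match thus receives YES with probability $1-p_e$. A match receives YES with probability $1-r_ep_e=p_e$. So the rival's answers have the correct distribution.

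Let $\tau$ be the time at which PRICE stops. Fix $t$, and condition on a history of PRICE, up to and including time $t$, for which $t<\tau$. Write $\mathbb E_t$ for the conditional expectation, and $n_e(t)$ for the number of probes of $e$ so far. Prices are balanced and no pair is heavy. The true packing $M_t$ has distribution $\mu$. Given the truth, the unread table entries retain their original independent distributions.

We build an explorer for this state. It first simulates the rival, obtaining each required entry $\xi_{e,i}$ as follows:

- If $i\le n_e(t)$, it takes the entry from the history.
- Otherwise, if $e$ lies inside a group, it samples the entry as for a match.
- Otherwise, it picks $e$ unless it has already done so. It then knows whether $e$ is a match, and samples the entry accordingly.

This simulation has the correct joint distribution with $M_t$. The explorer then goes through the pairs that the rival outputs as matches and that join different groups, picking those not yet picked. It halts early if $K$ of these pairs turn out to be non-matches.

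Every pair score is at most $1$, so

$$X\le\sum_{e:\,N_e>n_e(t)}x_e+\sum_{e\text{ a match}}x_e+\ell^*. \tag{8}$$

If $\ell^*<K$, the explorer does not halt early. Each unrevealed member of $M_t$ then spans a match that the rival missed, and these matches are distinct. Hence, in all cases,

$$|M_t|-F\le\ell^*+|M_t|\,\mathbf 1\{\ell^*=K\}.$$

For any $u>0$, the last term is at most $|M_t|^2/(4u)+u\ell^*/K$. Take $u=(s+1)b^2(m+1)$. Lemma 2 gives

$$\mathbb E_t[|M_t|-F]\le\frac m{4(s+1)}+O(1)\Big(1+\frac mK\Big)\mathbb E_t\ell^*. \tag{9}$$

On the other hand, Lemmas 1 and 3 give

$$\mathbb E_t[|M_t|-F]\ge\frac m{2(s+1)}-\beta\,\mathbb E_tX .$$

Combining this with (8) and (9), we obtain

$$m\le O(1)\;\mathbb E_t\Big[\sum_{e:\,N_e>n_e(t)}x_e+\sum_{e\text{ a match}}x_e+\Big(1+\frac mK\Big)\ell^*\Big]. \tag{10}$$

**Step 4: Integrating over time.** Integrate (10) over $t<\tau$ and take expectations. We bound the three terms in turn.

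First, a pair cannot gain more than one unit of credit without being probed. So $e$ gains at most $N_e$ units while $n_e(t)<N_e$. The first term integrates to at most $\sum_eN_e$.

Second, a match $e$ has score $0$ once PRICE has read its first firing entry. So its total credit is at most the index of that entry, which has mean at most $1/(1-r)$. The number of matches is at most $s$ times the number of duplicates. The second term therefore contributes $O(D)$.

Third, the stopping rule gives $\int_0^\tau(1+m/K)\,dt=\Lambda$. The third term integrates to $\Lambda\ell^*$.

Taking the infimum over rivals,

$$I:=\mathbb E\int_0^\tau m\,dt=O(\mathrm{OPT}+D). \tag{11}$$

**Step 5: Loss and number of probes.** The ideal run outputs no false match. Every match it finally misses is spanned by a member of $M_t$, for every $t<\tau$. So its loss $\ell$ is at most $\min\{K,s^2|M_t|\}$, and

$$\Lambda\ell=\int_0^\tau\Big(1+\frac mK\Big)\ell\,dt\le\int_0^\tau\big(s^2|M_t|+m\big)\,dt .$$

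By Lemma 2, $\Lambda\,\mathbb E\ell=O(I)$. With (11) and Step 2, this proves the loss bound.

Each probe chosen in line 7 consumes one unit of credit. Credit accrues at total rate $\sum_ex_e\le s^2m$. So the expected number of these probes is at most $s^2I$.

It remains to count the probes chosen in line 4. After the first balancing, at most $2sm$ groups have a positive price. At that moment, Lemma 1 gives $m\le(s+1)D$, so $\Phi=O(LD)$. The expected number of merges is at most $D$, and they add $O(LD)$ to $\Phi$ in expectation.

A probe of a heavy pair either causes a merge or lowers $\Phi$ by at least $(1-r)\theta$. The expected number of such probes is therefore $O(LD/\theta)=O(DL^{2s+2})$.

**Step 6: Number of questions.** We return to the real run. By Steps 2 and 5, it makes $O(\mathrm{OPT}+DL^{2s+2}+1)$ probes in expectation.

By Wald's identity, a probe of a non-match takes at most $1/(2p-1)$ questions on average. A probe of a match takes at most $R/(2p-1)$ questions on average, and fires with probability at least $1-r$.

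The pairs whose probes fire form a forest. So the number of matches among them is at most the number of duplicates. Hence the expected number of probes of matches is at most $D/(1-r)$. The expected number of questions is

$$O\big(\mathrm{OPT}+DL^{2s+2}+1+DR\big).$$

Since $R=O(L+\ln\Lambda)$, the theorem follows. ∎

### E. Proofs of the Corollaries

*Corollary 1.* The given strategy shows that $\mathrm{OPT}\le Q+\Lambda\delta\le2(Q+D+1)$. Substitute this into Theorem 1. ∎

*Corollary 2.* The absence of heavy pairs was needed only to obtain (3), and the term $DL^{2s+2}$ came only from line 4. So it suffices to prove (3) for all balanced prices.

The candidates of positive weight are pairs $uv$ of single records, with $u$ in the first source and $v$ in the second. Let

$$f(z)=\prod_u\Big(1+\sum_vw_{uv}z_v\Big).$$

For each $v$ in turn, apply $1+\partial/\partial z_v$ and then set $z_v=0$. This sums the coefficients of the multilinear monomials, so the final result is $Z$.

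A polynomial is *stable* if it has no zero with all variables in the open upper half-plane. The polynomial $f$ is stable. We use two standard facts [19]: applying $1+\partial/\partial z_v$ preserves stability, and substituting a real number for a variable gives a stable polynomial or zero.

Thus all intermediate polynomials are stable. They also have nonnegative coefficients and a positive constant term. Fixing all variables but one at positive values gives a real-rooted polynomial

$$g(z)=g(0)\prod_i(1+\gamma_iz),\qquad\gamma_i\ge0.$$

Let $\gamma=\sum_i\gamma_i$. For $\gamma>0$ and $d\in(0,1]$, evaluate at $z=d/\gamma$ and use the weighted AM–GM inequality:

$$\inf_{z>0}\frac{g(z)}{z^d}\le g(0)e^d(\gamma/d)^d\le e^dg(0)(1+\gamma)=e^d\big(g(0)+g'(0)\big).$$

The outer inequality is immediate when $\gamma=0$ or $d=0$. Applying it to each variable, with $d=d_v$, and using $\sum_vd_v=m$, we get

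$$Z\ge e^{-m}\inf_{z>0}\frac{f(z)}{\prod_vz_v^{d_v}}.$$

Since $d_u\le1$, weighted AM–GM also gives

$$1+\sum_vw_{uv}z_v\ge\prod_v\Big(\frac{w_{uv}z_v}{x_{uv}}\Big)^{x_{uv}},$$

where the product is over pairs of positive weight. Multiplying over $u$ and using (4),

$$\ln Z\ge\sum_Tx_T\pi(T)-m\ge\pi_{\rm all}-3m.$$

This implies (3). ∎
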